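\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{mathrsfs,amsfonts,amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{\Large\bf Quantum stochastic linear control theory:\\ Stabilization by Fermion noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We ask when a finite-dimensional linear system driven by one Fermion Brownian motion can be made exponentially stable in measure by a feedback whose gain is a bounded deterministic complex matrix function. Suppose that the control matrix of the noise term is onto. With a classical Brownian motion, every such system can be stabilized. We prove that, with a Fermion Brownian motion, stabilization is possible if and only if the control also enters the drift or the trace of the drift matrix has negative real part. We also find the infimum of the closed-loop Lyapunov exponents. Periodic gains suffice, and they give almost uniform decay. The obstruction comes from a symmetry that fails classically: the exponent does not change when the noise coefficient is multiplied by $i$. Finally, we compute the exponent exactly for scalar equations with constant coefficients and for a three-parameter family in dimension two.

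\section{Introduction}

Linear equations driven by a Fermion field are among the basic models of quantum stochastic calculus \cite{AH,BSW1,BSW2}. Wang, Wang and Zhao \cite{WWZ} studied their feedback control under a quadratic cost, with the control acting on both the drift and the noise. Their analysis centres on the closed-loop flow and its inverse. They point out two differences from the classical theory: the noise does not commute with the state, and there are no sample paths. This paper asks whether the anticommutation of the noise changes what a feedback can achieve.

We first fix the setting. Let $\Psi(f)$, $f\in L^2(\mathbb R^+)$, be the Fermion fields on the antisymmetric Fock space. They are complex linear in $f$ and satisfy
\[
\Psi(f)^*=\Psi(\bar f),\qquad \Psi(f)\Psi(g)+\Psi(g)\Psi(f)=2\int fg\,dt,\qquad \|\Psi(f)\|_\infty\le 2\|f\|_{L^2}.
\]
Let $\mathscr C$ be the von Neumann algebra they generate, and let $m$ be the vacuum state, a faithful normal trace on $\mathscr C$. The fields supported in $[s,t]$ generate $\mathscr C_{[s,t]}$, and $\mathscr C_t:=\mathscr C_{[0,t]}$. The Fermion Brownian motion is $W(t):=\Psi(\chi_{[0,t]})$.

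The spaces $L^p(\mathscr C)$, $0<p\le\infty$, lie in the $*$-algebra of measurable operators \cite{FK}. We say that $z(t)\to0$ \emph{in measure} if $m(\chi_{(\varepsilon,\infty)}(|z(t)|))\to0$ for each $\varepsilon>0$. We say that $z(t)\to0$ \emph{almost uniformly} if, for each $\varepsilon>0$, there is a projection $\pi\in\mathscr C$ with $m(1-\pi)<\varepsilon$ and $\|z(t)\pi\|_\infty\to0$. These notions replace convergence in probability and almost sure convergence.

Let $A,C\in\mathbb C^{n\times n}$ and $B,D\in\mathbb C^{n\times k}$. Consider the controlled system
\begin{equation}\label{system}
\left\{
\begin{aligned}
dx(t)&=\{Ax(t)+Bu(t)\}dt+\{Cx(t)+Du(t)\}dW(t),\quad {\rm in}\ [0,\infty),\\
x(0)&=\eta\in\mathbb C^n,
\end{aligned}\right.
\end{equation}
where $x(t)\in\mathbb C^n\otimes L^2(\mathscr C_t)$ and $u(t)\in\mathbb C^k\otimes L^2(\mathscr C_t)$. This is a special case of the system in \cite{WWZ}: start at a time $t_0>0$ and identify $\mathbb C^n$ with a subspace of $L^2(\mathscr C_{t_0})$. A \emph{gain} is a bounded measurable function $\Theta:[0,\infty)\to\mathbb C^{k\times n}$. The feedback $u=\Theta x$ gives $x(t)=\Phi(t)\eta$, where
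\begin{equation}\label{Phi}
d\Phi(t)=\sA(t)\Phi(t)dt+\sC(t)\Phi(t)dW(t),\qquad \Phi(0)=I,
\end{equation}
with $\sA=A+B\Theta$ and $\sC=C+D\Theta$.

By the It\^o--Clifford isometry, the matrix $\Sigma=(m(x_jx_l^*))$ solves $\dot\Sigma=\sA\Sigma+\Sigma\sA^*+\sC\Sigma\sC^*$, exactly as for a classical Brownian motion. Hence neither mean-square stability nor a quadratic cost with matrix weights can distinguish the two noises. We therefore turn to the counterpart of the almost sure growth rate.

\begin{defn}
For bounded measurable $\sA,\sC:[0,\infty)\to\mathbb C^{n\times n}$, the \emph{Lyapunov exponent} of \eqref{Phi} is
\[
\lambda(\sA,\sC):=\inf\big\{\gamma\in\mathbb R;\ e^{-\gamma t}\Phi_{jl}(t)\to0\text{ in measure as }t\to\infty,\text{ for all }j,l\big\}.
\]
The system \eqref{system} is \emph{stabilizable} if $\lambda(A+B\Theta,C+D\Theta)<0$ for some gain $\Theta$.
\end{defn}

\noindent\textbf{Problem (QSS).} Decide whether \eqref{system} is stabilizable, and find
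\[
\lambda_*:=\inf_{\Theta}\lambda(A+B\Theta,C+D\Theta).
\]

Suppose that $D$ is onto. For a classical Brownian motion the answer is then immediate. The choice $C+D\Theta=\sigma I$ with $\sigma$ real contributes the It\^o correction $-\sigma^2/2$ to the exponent, so $\lambda_*=-\infty$ for every system \cite{Kh,Mao}. Our main result gives the answer for Fermion noise.

\begin{thm}\label{main}
Assume that $\operatorname{rank}D=n$. Then
\begin{equation}\label{value}
\lambda_*=\begin{cases}\frac1n\re\tr A,& B=0,\\ -\infty,& B\ne0.\end{cases}
\end{equation}
In particular, \eqref{system} is stabilizable if and only if $B\neq0$ or $\re\tr A<0$. Moreover:
\begin{description}
\item[(i)] The infimum over periodic gains is also $\lambda_*$. For a periodic gain and any $\gamma>\lambda(A+B\Theta,C+D\Theta)$, the entries of $e^{-\gamma t}\Phi(t)$ tend to $0$ almost uniformly, and in $L^p(\mathscr C)$ for some $p>0$.
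\item[(ii)] If $B=0$, and either $A$ has a cyclic vector or $n\le2$, then the infimum over constant gains is also $\lambda_*$.
\end{description}
\end{thm}

The lower bound in \eqref{value} holds for every $D$. It follows from a general symmetry.

\begin{thm}\label{dual}
For all bounded measurable $\sA,\sC$, we have $\lambda(\sA,\sC)=\lambda(\sA,i\sC)$ and
\begin{equation}\label{lower}
\lambda(\sA,\sC)\ge\limsup_{t\to\infty}\frac1{nt}\left\{\re\int_0^t\tr\sA(s)\,ds+\frac12\left|\re\int_0^t\tr\big(\sC(s)^2\big)ds\right|\right\}.
\end{equation}
\end{thm}

The classical bound has $-\frac12\re\int\tr(\sC^2)$ in place of the last term. Thus the It\^o correction, which is the source of classical stabilization, here always enters with the unfavourable sign. The next result shows that \eqref{lower} can be an equality. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, with $\sigma_3=\operatorname{diag}(1,-1)$.

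\begin{thm}\label{exact}
For $a,b,c\in\mathbb C$,
\begin{equation}\label{formula}
\lambda(aI+b\sigma_3,\,c\sigma_1)=\re a+\frac12\max\Big\{\big|\re (c^2)\big|,\ \big|\re\sqrt{c^4+4b^2}\big|\Big\}.
\end{equation}
For $n=1$, we have $\lambda(a,c)=\re a+\frac12|\re (c^2)|$.
\end{thm}

For example, let $b>0$ and $c^2=i\nu$ with $\nu\ge0$. The exponent is then $\re a+\frac12\sqrt{(4b^2-\nu^2)_+}$. It reaches the trace bound at the finite intensity $\nu=2b$ and stays there.

The closest earlier result is the theorem of Arnold, Crauel and Wihstutz \cite{ACW,Ar}: a real system $\dot x=Ax$ can be stabilized by centred stationary noise, or by Stratonovich noise, if and only if $\tr A<0$. Deterministic versions are due to Meerkov \cite{Me} and to Crauel, Damm and Ilchmann \cite{CDI}. In those results the obstruction is that the perturbation does not change the growth rate of volume. Fermion It\^o noise does change this rate, by the same amount as classical It\^o noise (Lemma \ref{liouville}), and yet the trace condition reappears. On the noncommutative side, Kargin \cite{Kar} studied Lyapunov exponents of products of free operators by means of the Fuglede--Kadison determinant. Bowen, Hayes and Lin \cite{BHL} proved a multiplicative ergodic theorem for von Neumann algebra valued cocycles over a classical base. For existence theory in $L^p$, see \cite{BSW2,PX,JKN}. We know of no earlier work on stabilization in measure by Fermion noise.

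There are three main difficulties.
\begin{itemize}
\item There is no diffusion of directions on projective space, so the Furstenberg--Khasminskii formula, the usual classical tool, is unavailable.
\item If $B=0$, then $m(x(t))=e^{tA}\eta$ for every gain. No estimate in $L^p$ with $p\ge1$ can detect the stabilization.
\item Stabilizing by strong skew-symmetric noise makes $|\re\tr(\sC^2)|$ large, which \eqref{lower} rules out. The noise we use instead generates a flow that is far from unitary.
\end{itemize}

For the lower bound, we convert \eqref{Phi} into a multiplicative flow in two ways. The two flows have the same exponent but different determinants. For the upper bound, we take $\sC$ to be a large multiple of a reflection, with $\sC^2$ purely imaginary. After this noise is factored out, what remains is an ordinary differential equation with bounded, rapidly oscillating operator coefficients, which can be averaged in norm.

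Section \ref{pre} collects the facts on flows and determinants. Section \ref{aver} proves the averaging principle. Section \ref{result} contains the proofs of the three theorems. The appendix proves Proposition \ref{periodic}.

\section{Preliminaries}\label{pre}

Let $\mathscr M:=\mathbb C^{n\times n}\otimes\mathscr C$, with the trace $\tau:=\frac1n\tr\otimes m$. We identify $z\in\mathscr C$ with $I\otimes z$. Sums, products and adjoints are continuous in measure, and a matrix converges in measure if and only if its entries do. The letter $\mathcal C$ denotes constants that may change from line to line.

Let $\Upsilon$ be the parity automorphism of $\mathscr C$, given by $\Upsilon\Psi(f)=-\Psi(f)$. An element $z$ is \emph{even} if $\Upsilon z=z$. Let $\kappa$ be the linear $*$-antiautomorphism that fixes every $\Psi(f)$. Both maps preserve $m$, so they extend to measurable operators and are continuous in measure. They act on matrices entry by entry. For adapted $f$,
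\begin{equation}\label{sides}
\int dW\,f=\int(\Upsilon f)\,dW,\qquad \kappa\int f\,dW=\int dW\,\kappa f .
\end{equation}
We use the following consequence of the Burkholder--Gundy inequality of Pisier and Xu \cite[Section 4]{PX}: for $2\le p<\infty$ and adapted $f$,
\begin{equation}\label{BG}
\Big\|\int_s^tf\,dW\Big\|_p\le\mathcal C_p\Big(\int_s^t\|f(r)\|_p^2\,dr\Big)^{1/2}.
\end{equation}

For bounded measurable $\sA,\sC$ and $t\geq s$, consider
\begin{equation}\label{flows}
\left\{
\begin{aligned}
dX(t,s)&=\{\sA(t)dt+\sC(t)dW(t)\}X(t,s),& X(s,s)&=I,\\
d\widetilde X(t,s)&=\widetilde X(t,s)\{(\sC(t)^2-\sA(t))dt-\sC(t)dW(t)\},& \widetilde X(s,s)&=I.
\end{aligned}\right.
\end{equation}
We call $X(t):=X(t,0)$ the \emph{flow} of $(\sA,\sC)$. By \eqref{sides},
\begin{equation}\label{kappa}
X=\kappa\Phi,
\end{equation}
so $X$ may replace $\Phi$ in the definition of $\lambda(\sA,\sC)$. The second equation in \eqref{flows} is modelled on the inverse flow of \cite{WWZ}. Here the inverse is taken in the algebra of measurable operators, and no result of \cite{WWZ} is needed.

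\begin{lem}\label{flow}
The equations \eqref{flows} have unique solutions. These lie in $\mathbb C^{n\times n}\otimes L^p(\mathscr C_{[s,t]})$ for all $p<\infty$, and
\begin{equation}\label{bounds}
\|X(t)\|_p\le\mathcal C_pe^{\mathcal C_pt},\qquad \|X(s+h,s)-I\|_p+\|\widetilde X(s+h,s)-I\|_p\le\mathcal C_ph^{1/2}\quad(0\le h\le1).
\end{equation}
Furthermore, $X(t)=X(t,s)X(s)$ and $\widetilde X(t,s)=X(t,s)^{-1}$. If $X_1,X_2$ are the flows of $(\sA_1,\sC_1)$, $(\sA_2,\sC_2)$ and $M\in\mathbb C^{n\times n}$, then
\begin{equation}\label{product}
d(X_1^{-1}MX_2)=X_1^{-1}\big\{(M\sA_2-\sA_1M+\sC_1^2M-\sC_1M\sC_2)dt+(M\sC_2-\sC_1M)dW\big\}X_2 .
\end{equation}
\end{lem}
\begin{proof}
Apply \eqref{BG} to the entries. Picard iteration and Gronwall's inequality give existence, uniqueness and \eqref{bounds}. Uniqueness gives $X(t)=X(t,s)X(s)$.

Suppose that $dY=Y'dt+f\,dW$ and $dZ=Z'dt+dW\,g$, with adapted coefficients that are locally bounded in every $L^p$, $p<\infty$. The Fermion It\^o formula (cf.\ \cite{AH}) reads
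\[
d(YZ)=(dY)Z+Y\,dZ+fg\,dt.
\]
For step coefficients it follows by telescoping over fine partitions, since $(W(t)-W(s))^2=t-s$. The general case follows by approximation, using \eqref{BG} and H\"older's inequality. This gives \eqref{product} with $\widetilde X_1$ in place of $X_1^{-1}$. For equal coefficients and $M=I$ the right side vanishes, so $\widetilde XX=I$. Since $\mathscr M$ is finite, a left inverse is an inverse.
\end{proof}

For $Z\in\bigcup_{p>0}L^p(\mathscr M)$, the Fuglede--Kadison determinant is
\[
\Delta(Z):=\exp\tau(\log|Z|)=\lim_{p\downarrow0}\|Z\|_p .
\]
It satisfies $\Delta(Z^*)=\Delta(Z)$ and $\Delta(YZ)=\Delta(Y)\Delta(Z)$ \cite[Section 2]{HS}.

\begin{lem}\label{liouville}
The flow of $(\sA,\sC)$ satisfies $\log\Delta(X(t))=\frac1n\re\int_0^t\tr\big(\sA-\frac12\sC^2\big)ds$.
\end{lem}
\begin{proof}
Put $Z:=X(s+h,s)-I$. By \eqref{bounds}, $\|Z\|_6=O(h^{1/2})$ and $\|Z-\int_s^{s+h}\sC\,dW\|_2=O(h)$, uniformly in $s$. Hence
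\[
\tau(Z)=\frac1n\int_s^{s+h}\tr\sA\,dr+O(h^{3/2}),\qquad \tau(Z^2)=\frac1n\int_s^{s+h}\tr(\sC^2)dr+O(h^{3/2}).
\]
Apply the inequality $\log(1+y)\le y-y^2/2+y^3/3$, valid for $y\ge-1$, to $Z+Z^*+Z^*Z$. The terms $\tau(Z^*Z)$ cancel, and we obtain
\[
\log\Delta(I+Z)\le\re\tau(Z)-\tfrac12\re\tau(Z^2)+O(h^{3/2}).
\]
Summing over a partition of $[0,t]$ and letting $h\to0$ proves the assertion with ``$\le$''. The same argument applies to $\widetilde X$, with $(\sC^2-\sA,-\sC)$ in place of $(\sA,\sC)$. Since $\Delta(\widetilde X)\Delta(X)=1$, this gives the reverse inequality.
\end{proof}

\begin{lem}\label{measure}
Suppose that $\|Z(t)\|_1\le\mathcal Ce^{\mathcal Ct}$ and that $e^{-\gamma t}Z(t)\to0$ in measure. Then
\[
\limsup_{t\to\infty}t^{-1}\log\Delta(Z(t))\le\gamma.
\]
\end{lem}
\begin{proof}
We may assume $\gamma=0$. Then $\delta(t):=\tau(\chi_{(1,\infty)}(|Z(t)|))\to0$. Jensen's inequality on this spectral set gives $\log\Delta(Z(t))\le\delta(t)\log\big(\mathcal Ce^{\mathcal Ct}/\delta(t)\big)=o(t)$, where the bound is read as $0$ if $\delta(t)=0$.
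\end{proof}

For positive $Z\in L^1(\mathscr M)$, put
\[
\mathcal E(Z):=n\sum_{j=1}^n(Z_{jj}+\Upsilon Z_{jj})\in L^1(\mathscr C).
\]
This element is even, and $Z\le n\operatorname{diag}(Z_{11},\dots,Z_{nn})\le\mathcal E(Z)$. Even majorants will play the role that the squared norm of a random matrix plays in the subadditivity argument of Furstenberg and Kesten \cite{FuKe}. The following result is proved in the appendix.

\begin{prop}\label{periodic}
Let $\sA,\sC$ be bounded, measurable and $T$-periodic.
\begin{description}
\item[(i)] If $r\in L^1(\mathscr C_T)$ is even and $X(T)X(T)^*\le r$, then $\lambda(\sA,\sC)\le\frac1{2T}\log\Delta(r)$.
\item[(ii)] $\lambda(\sA,\sC)=\lim_{N\to\infty}\frac1{2NT}\log\Delta\big(\mathcal E(X(NT)X(NT)^*)\big)$.
\item[(iii)] If $\gamma>\lambda(\sA,\sC)$, then the entries of $e^{-\gamma t}\Phi(t)$ tend to $0$ almost uniformly, and in $L^p(\mathscr C)$ for some $p>0$.
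\end{description}
\end{prop}

We also need two changes of variables. Let $V$ be a Lipschitz matrix function with $V$ and $V^{-1}$ bounded, and let $\nu>0$. Then
\begin{align}
\lambda(\sA,\sC)&=\lambda\big(V^{-1}\sA V-V^{-1}\dot V,\ V^{-1}\sC V\big),\label{frame}\\
\lambda\big(\nu\sA(\nu\,\cdot),\sqrt\nu\,\sC(\nu\,\cdot)\big)&=\nu\lambda(\sA,\sC).\label{scale}
\end{align}
The first identity follows by considering $V(t)^{-1}\Phi(t)V(0)$. The second holds because a trace-preserving automorphism of $\mathscr C$ sends $W(t)$ to $\nu^{-1/2}W(\nu t)$.

\section{An averaging principle for Problem (QSS)}\label{aver}

Let $S=P_+-P_-$ be a diagonal matrix with entries $\pm1$, where $P_\pm$ are its spectral projections. We allow $S=I$. For a matrix $M$, write $M^d:=P_+MP_++P_-MP_-$. This section shows that a strong noise along $S$, with a suitable phase, removes the off-diagonal blocks of the drift and adds no growth of its own.

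\begin{thm}\label{averaging}
Let $\zeta^4=-1$. Let $\sA_\nu$, $\nu\ge1$, be $1$-periodic matrix functions whose supremum norms and total variations on $[0,1]$ are bounded uniformly in $\nu$. Assume that $\sA_\nu\to\sA_\infty$ uniformly. Let $\varrho$ be the spectral radius of the monodromy matrix of $\dot y=\sA_\infty^d(t)y$. Then
\[
\limsup_{\nu\to\infty}\lambda\big(\sA_\nu,\zeta\sqrt\nu\,S\big)\le\log\varrho .
\]
\end{thm}
\begin{proof}
Let $\nu$ be large, and put
\[
c:=\zeta\sqrt\nu,\qquad h:=\frac{\pi}{2\nu},\qquad T:=\lceil(\log\nu)^2\rceil .
\]
Then $c^2=\pm i\nu$ and $e^{2c^2h}=-1$. In this proof $\|\cdot\|$ is the operator norm, and times lie in $[0,T+1]$. We write $y\lesssim z$ if $y\le\mathcal CT^{\mathcal C}z$ with $\mathcal C$ independent of $\nu$. The proof has four steps.

\textbf{Step 1.} We factor out the noise. Let $x_\pm$ be the scalar flows of $(0,\pm c)$, so that $\Upsilon x_\pm=x_\mp$. Put $\xi_\pm:=x_\mp^{-1}x_\pm$. By \eqref{sides}, $x_\mp^{-1}\,dW\,x_\pm=dW$. Hence \eqref{product} gives
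\begin{equation}\label{OU}
d\xi_\pm=2c^2\xi_\pm dt\pm2c\,dW,\qquad \xi_\pm(t)=e^{2c^2t}\pm2c\int_0^te^{2c^2(t-s)}dW(s).
\end{equation}
Thus $\xi_\pm(t)$ is a scalar plus a field, and in particular it is bounded. The second formula in \eqref{OU} yields
\begin{equation}\label{xi1}
\|\xi_\pm(t)\|\lesssim\nu^{1/2},\qquad \big\|\xi_\pm(s)-e^{2c^2(s-t)}\xi_\pm(t)\big\|\le4\sqrt{\nu h}\le6\quad(t\le s\le t+h).
\end{equation}
Integrating the first formula, we get
\begin{equation}\label{xi2}
\Big\|\int_0^t\xi_\pm ds\Big\|=\frac{\|\xi_\pm(t)-1\mp2cW(t)\|}{2\nu}\lesssim\nu^{-1/2}.
\end{equation}
Since $\xi_\pm(t)\xi_\mp(t)=1$, \eqref{xi1} also gives
\begin{equation}\label{xi3}
\|\xi_\pm(t)\xi_\mp(s)\|\le1+6\|\xi_\pm(t)\|\lesssim\nu^{1/2}\qquad(t\le s\le t+h).
\end{equation}

The flow of $(0,cS)$ is $X_0=P_+x_++P_-x_-$. Let $X$ be the flow of $(\sA_\nu,cS)$ and put $Y:=X_0^{-1}X$. By \eqref{product},
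\begin{equation}\label{ODE}
\dot Y=(\sA_\nu^d+F)Y,\quad Y(0)=I,\qquad F:=P_-\sA_\nu P_+\,\xi_++P_+\sA_\nu P_-\,\xi_- .
\end{equation}
The coefficient in \eqref{ODE} is a bounded, Bochner integrable $\mathscr M$-valued function. By uniqueness in $L^2(\mathscr M)$, $Y$ coincides with the $\mathscr M$-valued solution of this equation.

\textbf{Step 2.} Put $G(t):=\int_0^tF\,ds$ and $H(t):=\int_0^tFG\,ds$. We show that, for $t\le T$,
\begin{equation}\label{GH}
\|G(t)\|\lesssim\nu^{-1/2},\qquad \|F(t)G(t)\|\lesssim1,\qquad \|H(t)\|\lesssim\nu^{-1/2}.
\end{equation}
The first bound follows from \eqref{xi2} by integration by parts, because the variation of $\sA_\nu$ on $[0,T+1]$ is $\lesssim1$. The second then follows from \eqref{xi1}. Both hold up to time $T+1$.

For the third bound, shifting the variable by $h$ gives
\begin{align*}
2H(t)={}&\int_0^t\{F(s)+F(s+h)\}G(s+h)\,ds-\int_0^t\int_s^{s+h}F(s)F(r)\,dr\,ds\\
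&+\int_0^hFG\,ds-\int_t^{t+h}FG\,ds .
\end{align*}
The last two terms have norm $\lesssim h$. By \eqref{xi1} and $e^{2c^2h}=-1$,
\[
\int_0^T\|F(s)+F(s+h)\|\,ds\lesssim1+\nu^{1/2}\int_0^T\|\sA_\nu(s+h)-\sA_\nu(s)\|\,ds\lesssim1+\nu^{1/2}h\lesssim1 .
\]
So the first term has norm $\lesssim\nu^{-1/2}$. Since $P_+P_-=0$, only the products $\xi_\pm(s)\xi_\mp(r)$ occur in $F(s)F(r)$. By \eqref{xi3}, the double integral has norm $\lesssim h\nu^{1/2}\lesssim\nu^{-1/2}$. This proves \eqref{GH}.

\textbf{Step 3.} We remove $F$ by a change of variables close to the identity, as in classical averaging. Put $K:=(I+G)(I+H)$. By \eqref{GH}, $K\to I$ uniformly on $[0,T]$ as $\nu\to\infty$. A direct computation gives $FK-\dot K=FGH-GFG$. Therefore $Z:=K^{-1}Y$ satisfies
\[
\dot Z=K^{-1}\big(\sA_\nu^dK+FGH-GFG\big)Z=(\sA_\infty^d+R)Z,\qquad Z(0)=I,
\]
where $\sup_{[0,T]}\|R\|\to0$, again by \eqref{GH}.

Fix $\gamma>\log\varrho$. The evolution matrix of $\sA_\infty^d$ from time $s$ to time $t\ge s$ has norm at most $\mathcal C_\gamma e^{\gamma(t-s)}$. Variation of constants and Gronwall's inequality now give
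\begin{equation}\label{Y}
\|Y(T)\|\le e^{(\gamma+o(1))T}\qquad(\nu\to\infty).
\end{equation}

\textbf{Step 4.} We pass from the time $T$ to the exponent. At time $T$, put
\[
\rho:=x_+x_+^*+x_-x_-^*=x_-(1+\xi_+\xi_+^*)x_-^* .
\]
This element is even, and $XX^*=X_0YY^*X_0^*\le\|Y(T)\|^2\rho$. Since $\re (c^2)=0$, Lemma \ref{liouville} gives $\Delta(x_-)=1$. Hence $\Delta(\rho)\le1+\|\xi_+(T)\|^2\lesssim\nu$. As $T$ is an integer, Proposition \ref{periodic}(i) applies. Together with \eqref{Y} it gives
\[
\lambda(\sA_\nu,cS)\le\frac{\log\|Y(T)\|}T+\frac{\log\Delta(\rho)}{2T}\le\gamma+o(1)+O\Big(\frac{\log\nu}T\Big).
\]
Let $\nu\to\infty$ and then $\gamma\downarrow\log\varrho$.
\end{proof}

\section{The main result}\label{result}

We prove the two inequalities in \eqref{value} separately, and then treat the solvable family.

\subsection{Proof of the Necessity in Theorem \ref{main}}

If $B=0$, then $\sA=A$ for every gain, and \eqref{lower} gives $\lambda_*\ge\frac1n\re\tr A$. It therefore suffices to prove Theorem \ref{dual}.

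\begin{proof}[Proof of Theorem \ref{dual}]
Define
\[
\mathcal Q:=\frac{1+i}2\,{\rm id}+\frac{1-i}2\,\Upsilon .
\]
This map fixes even elements and multiplies odd elements by $i$. It is continuous in measure, and so is its inverse $\mathcal Q^3$.

Let $f\in L^2(\mathscr C_s)$ and $w=W(t)-W(s)$, where $t>s$. If $f$ is even, then $fw=wf$ is odd. If $f$ is odd, then $fw=-wf$ is even. In both cases $\mathcal Q(fw)=i\,w\,\mathcal Qf$. Consequently, for square integrable adapted $f$,
\[
\mathcal Q\int f\,dW=i\int dW\,\mathcal Qf .
\]
Applying $\mathcal Q$ to the entries of \eqref{Phi}, we find that $\mathcal Q\Phi$ is the flow of $(\sA,i\sC)$. By \eqref{kappa}, $\kappa\Phi$ is the flow of $(\sA,\sC)$. The three processes $e^{-\gamma t}\Phi$, $e^{-\gamma t}\kappa\Phi$ and $e^{-\gamma t}\mathcal Q\Phi$ tend to $0$ in measure for the same values of $\gamma$. Thus $\lambda(\sA,\sC)=\lambda(\sA,i\sC)$.

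Now let $\gamma>\lambda(\sA,\sC)$, and apply Lemmas \ref{liouville} and \ref{measure} to both flows. We obtain
\[
\limsup_{t\to\infty}\frac1{nt}\re\int_0^t\tr\Big(\sA\pm\frac12\sC^2\Big)ds\le\gamma
\]
for both signs, which proves \eqref{lower}.
\end{proof}

\begin{rem}
The scalar flow $x_+$ of $(0,c)$, with $c\neq0$ real, shows why the classical mechanism fails. By \eqref{flows}, $x_-^{-1}=e^{c^2t}x_+^*$, so $x_+^*x_+=e^{-c^2t}\xi_+$. Formula \eqref{OU} holds for every $c$. It shows that $|x_+(t)|^2$ takes the two values $e^{c^2t}(1\pm\sqrt{1-e^{-4c^2t}})$, each with weight $\frac12$. So $|x_+|$ has the two growth rates $c^2/2$ and $-3c^2/2$. The classical rate $-c^2/2$ is only their mean.
\end{rem}

\begin{rem}
The obstruction depends on the gain being a deterministic matrix. Consider the scalar system $dx=ax\,dt+u\,dW$, $x(0)=1$. Let $\sigma$ be real and $w_j:=W(2j+1)-W(2j)$. Take $u=i\sigma xw_j$ on $[2j+1,2j+2)$ and $u=0$ elsewhere. On this interval, $iw_j(W(\cdot)-W(2j+1))$ is a Fermion Brownian motion made of even elements. Thus $x(2N)=e^{2Na}y_0\cdots y_{N-1}$, where the $y_j$ are even, are shifts of one another, and have $\log\Delta(y_j)=-\sigma^2/2$. By the law of large numbers, $\frac1{2N}\log|x(2N)|\to\re a-\sigma^2/4$ in measure.
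\end{rem}

\subsection{Proof of the Sufficiency in Theorem \ref{main}}

For $n\ge2$, let $S:=\operatorname{diag}(1,\dots,1,-1)$, and let $\mathcal S$ be the set of matrices similar to $S$. When the reflection in the noise term moves along a loop in $\mathcal S$, the averaged dynamics acquires a holonomy, as in Kato's adiabatic transport \cite{Kato}. The next lemma chooses the loop so that all growth rates become nearly equal.

\begin{lem}\label{loop}
Let $n\ge2$, $S_0\in\mathcal S$ and $\varepsilon>0$, and let $\mathcal A:\mathbb C^{n\times n}\to\mathbb C^{n\times n}$ be affine. There is a continuous, piecewise smooth, $1$-periodic path $V$ of invertible matrices with the following property. Put
\[
S_V:=VSV^{-1},\qquad \widehat\sA:=V^{-1}\mathcal A(S_V)V-V^{-1}\dot V .
\]
Then $\widehat\sA$ has bounded variation on $[0,1]$, and the spectral radius $\varrho$ of the monodromy matrix of $\widehat\sA^d$ satisfies
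\[
\log\varrho\le\tfrac1n\re\tr\mathcal A(S_0)+\varepsilon.
\]
\end{lem}
\begin{proof}
Write $S_0=V_0SV_0^{-1}$, and put
\[
\alpha:=\tfrac1n\tr\mathcal A(S_0),\qquad M:=(V_0^{-1}\mathcal A(S_0)V_0)^d,\qquad L:=\alpha I-M .
\]
Then $L^d=L$ and $\det e^L=1$. Let $E_{jl}$ be the matrix units. The matrices $I+zE_{jn}$ and $I+zE_{nj}$, with $j<n$ and $z\in\mathbb C$, generate $SL_n(\mathbb C)$, since their commutators give the other elementary transvections. Hence
\[
e^L=e^{K_1}\cdots e^{K_q},\qquad K_1^d=\dots=K_q^d=0,
\]
for suitable multiples $K_j$ of these matrix units. Put $K_{q+1}:=-L$.

For small $\delta>0$, let $V=V_0$ on $[0,1-(q+1)\delta]$. On the $j$th of the remaining $q+1$ intervals of length $\delta$, let $\dot V=VK_j/\delta$. Then $V(1)=V_0$, and we extend $V$ periodically. The function $\widehat\sA$ is smooth on each of the finitely many pieces, up to their endpoints, so it has bounded variation.

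The matrices $V$ and $V^{-1}$ are bounded uniformly in $\delta$. Thus $\widehat\sA^d$ equals $M$ on the long interval, is $O(1)$ on the next $q$ intervals, and equals $L/\delta+O(1)$ on the last one. As $\delta\to0$, its monodromy matrix tends to $e^Le^M=e^\alpha I$. The claim follows from the continuity of the spectral radius.
\end{proof}

\begin{proof}[Proof of the Sufficiency in Theorem \ref{main}]
Let $D^\dagger$ be a right inverse of $D$. Writing each gain as $-D^\dagger C+\Theta$, we may assume that $C=0$. This replaces $A$ by $A-BD^\dagger C$, so it leaves $A$ unchanged when $B=0$. Throughout, $\zeta$ is a root of $\zeta^4=-1$. We divide the argument into four steps.

\textbf{Step 1.} Let $B=0$. We prove (ii). Put $\alpha:=\frac1n\tr A$. If $A=\alpha I$, the gain $\Theta=0$ has exponent $\re\alpha$. This covers $n=1$.

Suppose that $n\ge2$ and that $A$ has a cyclic vector. As in vibrational control \cite{Me}, we use the companion form. Choose $V$ so that $V^{-1}(A-\alpha I)V$ is a companion matrix. Its upper left block of size $n-1$ is a nilpotent shift. Its last diagonal entry equals its trace, which is $0$. So $\alpha$ is the only eigenvalue of $(V^{-1}AV)^d$. For the constant gains $\Theta_\nu:=\zeta\sqrt\nu\,D^\dagger VSV^{-1}$, \eqref{frame} and Theorem \ref{averaging} give
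\[
\limsup_{\nu\to\infty}\lambda(A,D\Theta_\nu)\le\re\alpha .
\]
Every $2\times2$ matrix is scalar or has a cyclic vector, so (ii) follows.

\textbf{Step 2.} Let $B=0$ and $n\ge2$, with $A$ arbitrary. Apply Lemma \ref{loop} to the constant map $\mathcal A\equiv A$. For the periodic gains $\Theta_\nu(t):=\zeta\sqrt\nu\,D^\dagger S_V(t)$, \eqref{frame} and Theorem \ref{averaging} give
\[
\limsup_{\nu\to\infty}\lambda(A,D\Theta_\nu)=\limsup_{\nu\to\infty}\lambda(\widehat\sA,\zeta\sqrt\nu\,S)\le\tfrac1n\re\tr A+\varepsilon .
\]
Since $\varepsilon$ is arbitrary, \eqref{value} holds for $B=0$.

\textbf{Step 3.} Let $B=\beta D$ with $\beta\in\mathbb C\setminus\{0\}$. Choose $\zeta$ with $\re(\beta\zeta)<0$, and take $\Theta_\nu:=\zeta\nu D^\dagger$. By \eqref{scale},
\[
\lambda(A+B\Theta_\nu,D\Theta_\nu)=\nu\,\lambda\big(\nu^{-1}A+\beta\zeta I,\ \zeta\sqrt\nu\,I\big).
\]
This tends to $-\infty$ by Theorem \ref{averaging}, applied with $I$ in place of $S$.

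\textbf{Step 4.} Suppose that $B$ is not a multiple of $D$. Then the functionals $\Theta\mapsto\tr(B\Theta)$ and $\Theta\mapsto\tr(D\Theta)$ are linearly independent. Choose a matrix $\Theta'$ with $\tr(D\Theta')=0$ and $\tr(B\Theta')=-1$. If $n=1$, the gain $\nu\Theta'$ has exponent $\re A-\nu$, which tends to $-\infty$.

Let $n\ge2$. The linear span of $\mathcal S$ is invariant under similarity and contains the tangent vector $[E_{1n},S]=-2E_{1n}$. It therefore contains all traceless matrices. Since $D$ is onto, the span of $\{\Theta;\ D\Theta\in\mathcal S\}$ is $\{\Theta;\ D\Theta\in\operatorname{span}\mathcal S\}$, and this contains $\Theta'$. Hence there is $\Theta_0$ with
\[
S_0:=D\Theta_0\in\mathcal S,\qquad \tr(B\Theta_0)\ne0.
\]
Choose $\zeta$ with $\re(\zeta\tr(B\Theta_0))<0$, and define
\[
\theta(M):=\Theta_0+D^\dagger(M-S_0),\qquad \mathcal A(M):=\zeta B\theta(M).
\]
Then $D\theta(M)=M$ and $\re\tr\mathcal A(S_0)<0$. Lemma \ref{loop} provides $V$ with $\log\varrho<0$. For the periodic gains $\Theta_\nu(t):=\zeta\nu\,\theta(S_V(\nu t))$, \eqref{scale} and \eqref{frame} give
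\[
\lambda(A+B\Theta_\nu,D\Theta_\nu)=\nu\,\lambda\big(\nu^{-1}V^{-1}AV+\widehat\sA,\ \zeta\sqrt\nu\,S\big).
\]
This tends to $-\infty$ by Theorem \ref{averaging}, which completes the proof of \eqref{value}.

All gains used above are constant or periodic. Together with Proposition \ref{periodic}(iii), this proves (i).
\end{proof}

\begin{rem}
The construction uses complex gains even when the data are real. We do not determine the infimum over real gains, or $\lambda_*$ when $D$ is not onto. For $B=0$ and $n\ge3$, we do not know whether constant gains suffice for every $A$.
\end{rem}

\subsection{Proof of Theorem \ref{exact}}

The proof rests on a standard feature of Clifford groups: conjugation preserves the linear span of the generators (see, e.g., \cite{SMJ}). Here the generators are the fields together with two Pauli matrices.

\begin{proof}[Proof of Theorem \ref{exact}]
\textbf{Step 1.} We reduce the flow to a linear equation with additive noise. Let $X$ be the flow of $(aI+b\sigma_3,c\sigma_1)$, and put $v_j:=X^{-1}\sigma_jX$. Then
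\[
v_j^2=I,\qquad v_1v_2=-v_2v_1,\qquad v_3=iv_2v_1 .
\]
By uniqueness, $\Upsilon X=\sigma_3X\sigma_3$. Hence $X^{-1}\sigma_3\,dW\,X=\sigma_3\,dW$, and \eqref{product} becomes
\begin{equation}\label{v}
d\binom{v_1}{v_2}=L\binom{v_1}{v_2}dt+g\,\sigma_3\,dW,\qquad L:=\begin{pmatrix}0&-2ib\\2ib&2c^2\end{pmatrix},\quad g:=\binom0{-2ic}.
\end{equation}
The eigenvalues of $L$ are $\ell_\pm=c^2\pm\sqrt{c^4+4b^2}$. By \eqref{v}, $v_1(t)$ and $v_2(t)$ belong to
\[
\mathcal V:=\operatorname{span}\{\sigma_1,\ \sigma_2,\ \sigma_3\Psi(f);\ f\in L^2(\mathbb R^+)\}\subset\mathscr M,
\]
and their Gram matrix $\mathcal G:=(\tau(v_jv_l^*))_{j,l=1,2}$ is
\begin{equation}\label{Gram}
\mathcal G(t)=e^{tL}e^{tL^*}+\int_0^te^{sL}gg^*e^{sL^*}ds .
\end{equation}

The element $(XX^*)_{11}+(XX^*)_{22}$ is even, because $\Upsilon(XX^*)=\sigma_3XX^*\sigma_3$. Therefore
\begin{equation}\label{EQ}
\mathcal E(XX^*)=2\Big(XX^*+\sum_{j=1}^3\sigma_jXX^*\sigma_j\Big)=2XQX^*,\qquad Q:=I+\sum_{j=1}^3v_jv_j^* .
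\end{equation}

\textbf{Step 2.} We prove that
\begin{equation}\label{detQ}
\Delta(Q)^2=4\det(I+\mathcal G).
\end{equation}
The space $\mathcal V$ is closed under adjoints, and $vw+wv=2\tau(vw)I$ for $v,w\in\mathcal V$. If $v\in\mathcal V$ and $v^2=I$, it follows that
\begin{equation}\label{one}
(I+vv^*)(I+v^*v)=(2+2\|v\|_2^2)I,\qquad \Delta(I+vv^*)^2=2+2\|v\|_2^2 .
\end{equation}
The second identity uses the fact that $vv^*$ and $v^*v$ have the same distribution.

Put $P:=I+v_1v_1^*$ and $w:=P^{-1/2}v_2P^{1/2}$. Then $w^2=I$ and
\[
Q=P+v_2Pv_2^*=P^{1/2}(I+ww^*)P^{1/2}.
\]
We check that $w\in\mathcal V$. Write $v_1=p+iq$ with self-adjoint $p,q\in\mathcal V$. From $v_1^2=I$ we get $pq=-qp$. So $P$ lies in the commutative $*$-algebra spanned by $I$ and $pq$, and $P^{1/2}=e^{\alpha I+\beta pq}$ for some scalars $\alpha,\beta$. The commutator with $pq$ maps $\mathcal V$ into $\operatorname{span}\{p,q\}$. Hence $w\in\mathcal V$.

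The anticommutation relation in $\mathcal V$ and the trace property give
\[
\|v_1v_2\|_2^2=\tau(v_1v_2)\tau(v_2^*v_1^*)-\tau(v_1v_2^*)\tau(v_2v_1^*)+\tau(v_1v_1^*)\tau(v_2v_2^*)=\det\mathcal G,
\]
since $\tau(v_1v_2)=0$. Computing $P^{-1}$ from \eqref{one} and using $v_1v_2v_1=-v_2$, we find
\[
\|w\|_2^2=\tau(P^{-1}v_2Pv_2^*)=\frac{\|v_2\|_2^2+\|v_1v_2\|_2^2+\|v_2v_1\|_2^2+\|v_1v_2v_1\|_2^2}{2+2\mathcal G_{11}}=\frac{\mathcal G_{22}+\det\mathcal G}{1+\mathcal G_{11}} .
\]
By \eqref{one}, $\Delta(Q)^2=(2+2\mathcal G_{11})(2+2\|w\|_2^2)$, which is \eqref{detQ}.

\textbf{Step 3.} We let $t\to\infty$. By \eqref{Gram} and Schur's inequality for eigenvalues,
\[
\det(I+\mathcal G(t))\ge1+\tr(e^{tL}e^{tL^*})+|\det e^{tL}|^2\ge\prod_\pm\big(1+e^{2t\re\ell_\pm}\big).
\]
Conversely, let $J^{-1}LJ$ be in Jordan form. Hadamard's inequality for the positive matrix $J^{-1}(I+\mathcal G)(J^{-1})^*$ gives
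\[
\det(I+\mathcal G(t))\le\mathcal C(1+t)^6\prod_\pm e^{2t(\re\ell_\pm)_+}.
\]
Combine these bounds with \eqref{EQ}, \eqref{detQ}, Lemma \ref{liouville} and Proposition \ref{periodic}(ii). Since $\ell_++\ell_-=2c^2$, we obtain
\[
\lambda(aI+b\sigma_3,c\sigma_1)=\re a-\frac12\re (c^2)+\frac12\sum_\pm(\re\ell_\pm)_+=\re a+\frac14\sum_\pm|\re\ell_\pm| .
\]
This is \eqref{formula}. When $b=0$, diagonalizing $\sigma_1$ splits the system into the scalar equations with coefficients $(a,c)$ and $(a,-c)$. They are exchanged by $\Upsilon$, so they have the same exponent. This gives the scalar formula.
\end{proof}

\section{Appendix}

The proof of Proposition \ref{periodic} needs one majorant for the flow over a whole period. We obtain it by Kolmogorov's dyadic chaining.

\begin{lem}\label{majorant}
For each $T>0$ there is an even $\omega\in L^2(\mathscr C_T)$ such that $X(s)X(s)^*\le \omega$ for all $s\in[0,T]$.
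\end{lem}
\begin{proof}
For $j\ge0$ and $1\le l\le2^j$, put
\[
d_{j,l}:=X(l2^{-j}T)-X((l-1)2^{-j}T),\qquad Z_j:=\Big(\sum_l(d_{j,l}d_{j,l}^*)^2\Big)^{1/2}.
\]
Lemma \ref{flow} gives $\|Z_j\|_2^2=\sum_l\|d_{j,l}\|_4^4\le\mathcal C2^{-j}$. The square root is operator monotone, so $d_{j,l}d_{j,l}^*\le Z_j$.

If $s/T$ is a dyadic rational, then $X(s)-I$ is a finite sum with at most one increment $d_{j,l}$ from each level $j$. Since $1+\sum_j(j+1)^{-2}<3$, the operator Cauchy--Schwarz inequality gives
\[
X(s)X(s)^*\le Z:=3\Big(I+\sum_{j\ge0}(j+1)^2Z_j\Big)\in L^2(\mathscr M).
\]
By the $L^2$-continuity of $X$, this holds for all $s\in[0,T]$. Take $\omega:=\mathcal E(Z)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{periodic}}]
Let $r$ be as in (i). We first prove the conclusion of (iii) for every
\begin{equation}\label{gamma}
\gamma>\frac1{2T}\log\Delta(r).
\end{equation}
Let $r_j$ and $\omega_j$ be the time shifts of $r$ and $\omega$ to $[(j-1)T,jT]$. An even element attached to an interval commutes with the algebra of any interval that does not overlap it, and $m$ factorizes over such algebras.

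Let $t\in[NT,(N+1)T]$ and $\rho:=r_1\cdots r_N$. If $X(NT)X(NT)^*\le\rho$, then
\[
X(t)X(t)^*\le X(t,NT)\,\rho\,X(t,NT)^*=\rho^{1/2}X(t,NT)X(t,NT)^*\rho^{1/2}.
\]
Taking $t=(N+1)T$ and using periodicity, we see by induction that the hypothesis holds for every $N$. Lemma \ref{majorant} then gives
\[
X(t)X(t)^*\le R_N:=r_1\cdots r_N\,\omega_{N+1},\qquad t\in[NT,(N+1)T].
\]
In particular $X_{jl}(t)X_{jl}(t)^*\le R_N$. By \eqref{kappa},
\begin{equation}\label{entry}
\Phi_{jl}(t)^*\Phi_{jl}(t)\le\kappa R_N,\qquad t\in[NT,(N+1)T].
\end{equation}

Choose $\gamma'<\gamma$ with $\Delta(r)<e^{2\gamma'T}$, and then $q\in(0,1]$ with $m(r^q)<e^{2q\gamma'T}$. The factors of $R_N$ commute and are independent, so $m(R_N^q)=m(r^q)^Nm(\omega^q)$. Therefore $R_N':=e^{-2\gamma'NT}\kappa R_N$ satisfies
\[
\sum_Nm\big((R_N')^q\big)<\infty .
\]
Together with \eqref{entry}, this shows that $e^{-\gamma t}\Phi_{jl}(t)\to0$ in $L^{2q}(\mathscr C)$.

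Next put $\pi:=\bigwedge_{N\ge N_0}\chi_{[0,1]}(R_N')$. By Chebyshev's inequality, $m(1-\pi)\le\sum_{N\ge N_0}m((R_N')^q)$, which is as small as we wish for large $N_0$. By \eqref{entry},
\[
\|\Phi_{jl}(t)\pi\|_\infty\le e^{\gamma'NT},\qquad N\ge N_0,\quad t\in[NT,(N+1)T].
\]
Hence $e^{-\gamma t}\Phi_{jl}(t)\to0$ almost uniformly. Either mode of convergence implies convergence in measure, so (i) follows.

Finally, put $r(t):=\mathcal E(X(t)X(t)^*)$. Applying (i) with period $NT$ gives $\lambda(\sA,\sC)\le\frac1{2NT}\log\Delta(r(NT))$ for all $N\ge1$. If $\gamma>\lambda(\sA,\sC)$, then $e^{-2\gamma t}r(t)\to0$ in measure, and Lemma \ref{measure} gives
\[
\limsup_{t\to\infty}\frac1{2t}\log\Delta(r(t))\le\gamma.
\]
This proves (ii). By (ii), every $\gamma>\lambda(\sA,\sC)$ satisfies \eqref{gamma} with $(NT,r(NT))$ in place of $(T,r)$ once $N$ is large. This proves (iii).
\end{proof}

\end{document}
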